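# The optimal number of pulses for the remnant control of an unknown Preisach operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many pulses are needed to bring the remnant of an unknown Preisach operator within $\varepsilon$ of a set point. The weighting function is continuous and nonnegative, and the remnant is measured exactly after each pulse. Let $L=\ln(1/\varepsilon)$. Under known two-sided sector bounds on two blocks of the Preisach plane, and for set points away from saturation, the optimal worst-case expected number of pulses is $(1+o(1))L/\ln L$. This rate requires randomization: deterministic controllers need $\Theta(L)$ pulses on the same class. If only an upper sector bound is known, the optimum for both kinds of controller is $L/\ln\tau+O(1)$, where $\tau$ is the golden ratio.

## I. INTRODUCTION

A hysteretic actuator keeps part of its displacement after its input is removed. This remnant lets it hold a position without power. For a known Preisach operator [1], an input producing a prescribed output can be computed by inversion [2]. For an unknown operator the input must be found by experiment, and each experiment alters the state of the device.

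Vasquez-Beltran, Jayawardhana and Peletier [3] proposed to update the pulse amplitude by $w_{k+1}=w_k-\lambda e_k$, where $e_k$ is the remnant error. Their convergence statement assumes a nonnegative weight and an upper sector bound, and it gives no rate. Newton and secant updates for positive weights were proposed in [4] and found to be faster in simulation. We know of no earlier lower bound that applies to all remnant controllers.

Related search problems are better understood. Bisection is worst-case optimal for locating a scalar root deterministically [5]. Chen [6] determined the cost of identifying both thresholds of a single relay. Procaccia and Wang [7] proved a query lower bound of order $L/\ln L$ for equitable cake cutting. Their problem shares a difficulty with ours: many measured intervals can be combined to produce a desired value.

In this paper we determine how far the recursion of [3] can be accelerated, assuming exact measurements. The main result concerns weights that also satisfy a positive lower sector bound on two blocks, with the set point away from saturation. On this class the optimal expected number of pulses is $(1+o(1))L/\ln L$ (Propositions 3.3 and 4.3). Equivalently, the best accuracy for $n$ expected pulses is $n^{-(1+o(1))n}$. This is faster than every geometric rate, although no modulus of continuity is assumed for the weight. Deterministic controllers achieve only a geometric rate in the worst case (Proposition 3.6).

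Two further results delimit this one. Even for weights uniformly close to a constant, at least $(2/3-o(1))L/\ln L$ expected pulses are needed (Proposition 3.4). Under the hypotheses of [3] alone, the optimal error reduction per pulse is the golden ratio (Proposition 5.1).

The optimal controller uses the memory of the operator. An outer hysteresis loop selects the level at which the equation of an inner loop must be solved. This level is randomized and steered towards places where the inner remnant curve is steeper. Since the slope is bounded, the curve is nearly affine in most of the places visited, and there the recursion of [3] is very fast. The principle that a nearly maximal slope forces nearly affine behavior comes from the differentiability theory of Lipschitz functions [8].

## II. PRELIMINARIES

Sets are identified up to null sets, and $\mu(S)$ is the integral of $\mu$ over $S$. We write $L=\ln(1/\varepsilon)$ and take $\varepsilon$ sufficiently small. Implied constants depend only on the class of operators considered.

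### A. The Preisach operator under pulse inputs

As in [3], the input is a train of triangular pulses with amplitudes in $[\beta_2,\alpha_2]$, and only relays with thresholds $(\alpha,\beta)\in[0,\alpha_2]\times[\beta_2,0]$ change the remnant. The coordinates $(a,b)=(\alpha/\alpha_2,\beta/\beta_2)$ turn this rectangle into $Q=[0,1]^2$ and the amplitude range into $[-1,1]$.

Let $S_k\subset Q$ be the set of relays in state $+1$ after the $k$-th pulse. Starting from $S_0=\emptyset$,

$$
S_k=\begin{cases}S_{k-1}\cup\{a<w_k\},& w_k\ge0,\\ S_{k-1}\setminus\{b<-w_k\},& w_k<0.\end{cases}\tag{1}
$$

After constant factors are absorbed into the weight $\mu$, the remnant error is

$$e_k=\mu(S_k)-t,$$

where $t$ is the desired remnant minus the initial one.

### B. The pulse complexity problem

A controller chooses $w_k$ as a measurable function of $\varepsilon$, the errors $e_0,\dots,e_{k-1}$ and a random seed. It knows a class $\mathcal C$ containing the pair $(\mu,t)$. Let $N$ be the first $k$ with $|e_k|\le\varepsilon$, and put

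$$R_\varepsilon(\mathcal C)=\inf_{\text{controllers}}\ \sup_{(\mu,t)\in\mathcal C}\mathbb E N .$$

The same quantity for deterministic controllers is $D_\varepsilon(\mathcal C)$.

A *line integral* across a square means the integral of $\mu$ along a horizontal or vertical segment joining two opposite sides. We consider three classes.

- $\mathcal C_0$: the weight is continuous and nonnegative, its line integrals across $Q$ are at most $\Gamma_2$, and $0\le t\le\mu(Q)$. These are the hypotheses on the weight and set point in [3, Prop. 4.2].
- $\mathcal C_1$: in addition, the line integrals across $[0,p]^2$ and $[p,1]^2$ are at least $\Gamma_1$, and $2p\Gamma_2\le t\le\mu(Q)-2p\Gamma_2$. The constants satisfy $0<6\Gamma_1\le\Gamma_2$ and $0<p\le1/10$.
- $\mathcal C_2$: the weight is continuous, $|\mu-1|\le\theta$ and $t=1/3$, for a fixed $0<\theta\le1/4$.

Every continuous nonnegative weight that is positive on the diagonal of $Q$, together with any $0<t<\mu(Q)$, belongs to $\mathcal C_1$ for suitable constants. Also $\mathcal C_2\subset\mathcal C_1$ for $(\Gamma_1,\Gamma_2,p)=(3/40,5/4,1/10)$.

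Scaling $\mu$, $t$ and $\varepsilon$ by a common constant changes $L$ by $O(1)$, so we may normalize $\Gamma_2$ freely.

## III. THE LOWER BOUNDS FOR THE NUMBER OF PULSES

In this section $\Gamma_2=3/2$ and $t=1/3$. The difficult weights are built from smooth functions $\varphi:[0,1]\to[1/2,3/2]$ with integral one. We write $\Phi(x)=\int_0^x\varphi$ and $\Phi(T)=\int_T\varphi$.

For a finite set of *cuts* $X\subset[0,1]$ containing $0$ and $1$, let $\mathcal T(X)$ be the family of unions of intervals between consecutive cuts. A new cut $x$ splits one interval into two pieces. Let $I$ be the shorter piece, so that $|I|=\operatorname{dist}(x,X)$. Then

$$
\mathcal T(X\cup\{x\})=\mathcal T(X)\cup\{T\triangle I:T\in\mathcal T(X)\},\qquad \Phi(T\triangle I)=\Phi(T)\pm\Phi(I).\tag{2}
$$

Let $\kappa$ be a smooth even probability density supported in $[-\delta,\delta]$, and set

$$\mu(a,b)=\varphi(a)\kappa(a-b).\tag{3}$$

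**Lemma 3.1.** *For small $\delta$, the weight (3) with $t=1/3$ belongs to $\mathcal C_1$. Let $X_k=\{0,1,|w_1|,\dots,|w_k|\}$. Then:*

1. *$\mu(S_k)$ is determined by the amplitudes and the values of $\Phi$ within distance $\delta$ of $X_k$;*
2. *some $T\in\mathcal T(X_k)$ satisfies $|\mu(S_k)-\Phi(T)|\le3(k+1)\delta$.*

*Proof.* All line integrals are at most $3/2$. If $2\delta\le p$, a segment across either block contains at least half the mass of $\kappa$, so its integral is at least $1/4\ge\Gamma_1$. The condition on $t$ follows from $2p\Gamma_2\le3/10$ and $\mu(Q)\ge1-3\delta$.

By (1), the indicator of $S_k$ is constant on $H\times H$ for every interval $H$ between consecutive cuts. Let $T$ be the union of those $H$ for which it is one. We have $\mu(S_k)=\int\varphi\chi$, where

$$\chi(a)=\int_0^1\mathbf 1_{S_k}(a,b)\,\kappa(a-b)\,db\in[0,1]$$

depends only on the amplitudes. Outside the $\delta$-neighborhood of $X_k$ we have $\chi=\mathbf 1_T$. The integral over this outside part is therefore a sum of increments of $\Phi$ between boundary points of the neighborhood, which gives the first claim. The neighborhood has length at most $2(k+1)\delta$, which gives the second. $\square$

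For randomized controllers we follow Yao's principle and average over a random weight. Fix a smooth function $\Lambda$ supported in $[-1,1]$, with $|\Lambda'|\le1$ and with $\Lambda\ge1/4$ on $[-1/2,1/2]$. Let $J=\lceil\log_2(24/\varepsilon)\rceil$ and

$$
\Phi(x)=x+\frac{\theta}{6J}\sum_{j=1}^{J}\sum_{i=1}^{2^j-1}\xi_{ji}\,2^{-j}\Lambda(2^jx-i),\tag{4}
$$

where the $\xi_{ji}$ are independent and uniform on $[-1,1]$. For the class $\mathcal C_1$ we take $\theta=1/4$. At any point at most two terms of each level are active, so $|\varphi-1|\le\theta/3$. Moreover $\Phi(0)=0$ and $\Phi(1)=1$.

Let $\delta\le\varepsilon/6$. We call $\xi_{ji}$ *exposed* once the interval $[(i-1)2^{-j},(i+1)2^{-j}]$ is within distance $\delta$ of a cut. If each cut is chosen using only exposed coefficients, then the remaining coefficients are conditionally independent and uniform. Put

$$\sigma=1-1/\ln L,\qquad \psi(z)=\max\{|z|,\varepsilon\}^{-\sigma}.$$

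The next lemma limits the progress obtainable from one cut.

**Lemma 3.2.** *Suppose that a new cut $x$ and numbers $m\in\mathbb R$, $c\in[-1,1]$ are determined by the exposed coefficients and by randomness independent of $\Phi$. Conditionally on this information, the shorter piece $I$ satisfies*

$$\mathbb E\,\psi\big(m+c\,\Phi(I)\big)\le A\,\psi(m),\qquad A=576\,J\ln L/\theta .$$

*Proof.* Let $d=|I|$ and $z=\max\{|m|,\varepsilon\}$. If $z\ge3|c|d$, then $|c\,\Phi(I)|\le z/2$, and the left side is at most $2\psi(m)$.

Otherwise $d>\varepsilon/3$, so there is $j\le J$ with $d/8<2^{-j}\le d/4$. Let $i$ be an integer nearest to $2^jx$. The interval associated with $\xi_{ji}$ lies within $3d/8$ of $x$. Its distance from the earlier cuts is thus at least $5d/8>\delta$, and $\xi_{ji}$ is unexposed.

Condition on all the other coefficients. Then $m+c\,\Phi(I)=m'+B\xi_{ji}$, where

$$|B|\ge|c|\cdot\frac{\theta}{6J}\cdot\frac d8\cdot\frac14>\frac{\theta z}{576J}.$$

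The claim follows from $\mathbb E|m'+B\xi_{ji}|^{-\sigma}\le|B|^{-\sigma}/(1-\sigma)$. $\square$

**Proposition 3.3.** *We have*

$$R_\varepsilon(\mathcal C_1)\ge\frac{L}{\ln L}\left(1-O\!\left(\frac{\ln\ln L}{\ln L}\right)\right).$$

*Proof.* Let $n=\lfloor L/(\ln L+2\ln\ln L)\rfloor$ and $\delta=\varepsilon/(6(n+1))$. Use the weight given by (3) and (4). Fix the seed of the controller, and let it apply zero pulses if it stops early. By Lemma 3.1, each amplitude depends only on coefficients already exposed.

Consider

$$Z_k=\sum_{T\in\mathcal T(X_k)}\psi\big(\Phi(T)-1/3\big).$$

This sequence is nondecreasing, and $Z_0\le5$. Identity (2) and Lemma 3.2 give $\mathbb EZ_n\le5(1+A)^n$.

If $N\le n$, then Lemma 3.1 gives $Z_n\ge(2\varepsilon)^{-\sigma}$. Since $\ln(1+A)=\ln L+\ln\ln L+O(1)$, Markov's inequality yields

$$
\mathbb P(N\le n)\le10\,e^{-\sigma L}(1+A)^n\le\exp\!\left(-(1-o(1))\frac{L\ln\ln L}{\ln L}\right).
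$$

Hence $\mathbb EN\ge n-o(1)$ for every seed, where the expectation is over the weight. Averaging over the seed and exchanging the two expectations, we find a fixed weight with the same bound. $\square$

The weights (3) are concentrated near the diagonal. We next show that the order $L/\ln L$ persists for almost constant weights. Here the controller can cut the same relays in two directions, so we must account for all staircase interfaces.

**Proposition 3.4.** *For every fixed $0<\theta\le1/4$, we have $R_\varepsilon(\mathcal C_2)\ge(2/3-o(1))L/\ln L$.*

*Proof.* Let $n=\lfloor c_0L/\ln L\rfloor$ with $0<c_0<2/3$, and fix the seed. Take $\mu(a,b)=\varphi_1(a)\varphi_2(b)$ for two independent copies of (4). Then $|\mu-1|\le\theta$.

Positive pulses make cuts $X^+$ for $\Phi_1$, and negative pulses make cuts $X^-$ for $\Phi_2$. A *staircase* is a union of rectangles $[0,a]\times[b,1]$ with $a\in X^+$ and $b\in X^-$. Its mass is determined by the exposed coefficients, and $S_k$ is a staircase.

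Let $\nu(S)$ be the least number of rectangles needed for $S$. It equals the number of distinct nonzero column heights, and also the number of distinct nonzero row widths. Define

$$Z_k=\sum_S n^{-\nu(S)}\,\psi\big(\mu(S)-1/3\big),$$

summing over the staircases available after $k$ pulses. Again $Z_k$ is nondecreasing and $Z_0\le5$.

A new positive cut splits a column into a shorter part $I$ and a longer part $I'$. To each new staircase assign a *parent* by giving $I$ the height of $I'$. The two masses differ by $c\,\Phi_1(I)$, where $|c|\le1$ and $c$ is determined by exposed coefficients of $\Phi_2$.

A parent has at most $n$ new children. Since heights are monotone, a child has $\nu$ larger by one unless its height on $I$ is zero or equals that of the other neighboring column. In these at most two cases $\nu$ is unchanged. The factors $n^{-\nu}$ of the children therefore sum to at most three times that of the parent. The same argument with rows treats negative cuts. Lemma 3.2 now gives $\mathbb EZ_n\le5(1+3A)^n$.

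By (1), $S_k$ is a union of rectangles in which $a$ is a positive amplitude and $-b$ is zero or a negative amplitude. After redundant rectangles are removed, the values of $a$ are distinct, and so are those of $b$. Thus $2\nu(S_k)-1\le k$, and

$$
\mathbb P(N\le n)\le10\,n^{(n+1)/2}(1+3A)^ne^{-\sigma L}=e^{(3c_0/2-1+o(1))L}\to0 .
$$

We conclude as in Proposition 3.3. $\square$

Against a deterministic controller the weight can be chosen adaptively. We arrange that every available mass has a short signed binary expansion, which keeps it away from $1/3=0.0101\ldots_2$.

**Lemma 3.5.** *One can assign values of $\Phi$ to successive cuts, starting from $\Phi(0)=0$ and $\Phi(1)=1$, so that all difference quotients lie in $[3/4,5/4]$ and, after $m$ cuts,*

$$|\Phi(T)-1/3|\ge4^{-9m-7}\quad\text{for every }T\in\mathcal T(X).$$

*Proof.* For an interval $H$ between consecutive cuts, call $\Phi(H)-|H|$ its *deviation* and $|H|/4-\big|\Phi(H)-|H|\big|$ its *slack*. Each interval will carry a *unit*, which is a power of two not exceeding its slack. This ensures the bound on the difference quotients. The intervals are also grouped into families. Initially $[0,1]$ has unit $1/8$ and founds the first family.

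Suppose that $H$, with slack $s$ and unit $u$, is cut into a shorter piece $I$ of length $d$ and a longer piece $I'$. Divide its deviation into two parts of the same sign so that $I$ has slack $\min\{s/2,d/4\}$. This is possible because $s/2\le|H|/8\le|I'|/4$. The two slacks add up to $s$, so $I'$ has slack at least $u/2$.

Let $u'$ be the largest power of two not exceeding $\min\{u,d\}/8$. Round $\Phi(I)$ to the nearest multiple of $u'$, and give the remaining mass to $I'$. Each slack changes by at most $u'/2$. We may therefore give $I$ the unit $u'$ and $I'$ the unit $u/8$.

If $d\ge u$, then $u'=u/8$ and both pieces stay in the family of $H$. If $d<u$, only $I'$ stays, and $I$ founds a new family. In that case $\Phi(I)\le5d/4<20u'$.

By (2), $\Phi(T)$ is a combination, with coefficients $0,\pm1$, of the masses of $[0,1]$ and of the $m$ shorter pieces. Group these terms by family. Consider a family whose founder has unit $u_0$ and whose members have been cut $j$ times in total. It contributes at most $j+1$ terms. Each is a multiple of $8^{-j}u_0$ and has modulus at most $20u_0$. Their sum is thus a power of two times an integer of modulus at most

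$$20(j+1)8^j<2^{4j+5}.$$

There are at most $m+1$ families, and their values of $j$ add up to $m$. Hence $\Phi(T)$ is a sum of at most $r=9m+5$ signed powers of two.

Adding or subtracting a power of two, with a nonnegative result, increases the number of blocks of ones in a binary expansion by at most one. Taking the positive terms first, we see that $\Phi(T)$ has at most $r$ such blocks. A number at distance less than $4^{-r-1}/3$ from $1/3$ shares its first $2r+2$ binary digits, and so has at least $r+1$ blocks. Therefore $|\Phi(T)-1/3|\ge4^{-r-1}/3\ge4^{-9m-7}$. $\square$

**Proposition 3.6.** *For small $\varepsilon$, we have $D_\varepsilon(\mathcal C_1)\ge L/50$.*

*Proof.* Let $n=\lfloor L/50\rfloor$ and $\delta=1/\lceil6(n+1)/\varepsilon\rceil$, and divide $[0,1]$ into cells of length $\delta$. Fix a smooth function $\omega$ compactly supported in $(0,1)$, with $0\le\omega\le2$ and integral one. On a cell $H=[i\delta,(i+1)\delta]$ we will take

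$$\varphi(x)=1+\big(\Phi(H)/\delta-1\big)\,\omega(x/\delta-i).$$

Thus $\Phi$ on a cell is determined by its two endpoint values.

Apply Lemma 3.5, first with cuts at $\delta$ and $1-\delta$. For each pulse $w_k$, cut at the at most four grid points bounding the cells that cover the $\delta$-neighborhood of $|w_k|$. By Lemma 3.1, these values determine the error of the weight (3), and we report it to the controller.

After $n$ pulses there have been at most $4n+2$ cuts. Define $\Phi$ at the remaining grid points by linear interpolation. The resulting $\varphi$ is smooth, takes values in $[1/2,3/2]$, and agrees with all reported errors. For every $k\le n$,

$$|e_k|\ge4^{-36n-25}-\varepsilon/2>\varepsilon,$$

because $36\ln4<50$. $\square$

The proofs of Propositions 3.3 and 3.6 disclose $\Phi$ on a neighborhood of each amplitude. They therefore also apply to controllers that receive the exact slope of the remnant curve at each pulse, such as Newton's method. All the weights used are smooth, but their derivatives are not bounded uniformly in $\varepsilon$.

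## IV. THE RANDOMIZED ALGORITHM THAT ATTAINS THE BOUND

Let $(\mu,t)\in\mathcal C_1$. We now normalize $\Gamma_2=1$ and put $K=1/\Gamma_1$. For $y\in[p,1]$ and $x\in[0,p]$ define

$$
F(y)=\mu([0,p]\times[0,1])+\mu([p,y]\times[p,1])-t,\qquad G(x)=\mu([0,p]\times[0,x]).
$$

By (1), the four pulses $-1,y,-p,p$ produce the error $F(y)$ from any state. A further pulse $-x$ produces $F(y)-G(x)$. Increasing $x$ then takes one pulse, and decreasing it takes the two pulses $p,-x$. We can thus evaluate $F$ and $G$ separately, and the task is to make $|F(y)-G(x)|\le\varepsilon$.

Both functions have slopes in $[1/K,1]$, so their inverses $f$ and $g$ have slopes in $[1,K]$. The condition on $t$ gives $F(p)\le-p$ and $F(1)\ge p$. Both ranges therefore contain $W_0=[0,p/K]$.

If $G(x)$ is known and $v\in W_0$, then $|g(v)-x|\le K|v-G(x)|$. Bisection then approximates $g(v)$ from above within $\zeta$ using

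$$O\big(\ln(2+|v-G(x)|/\zeta)\big)\tag{5}$$

pulses. The same holds for $f$.

For a *window* $W=[v,v+h]\subset W_0$, let $s(W)=|g(W)|/h\in[1,K]$. We call $W$ *calibrated* if we know:

- a point $x_W\in[g(v),g(v)+h/L]$ and the value $G(x_W)$;
- an estimate $\hat s(W)$ within $1/L$ of $s(W)$;
- a point $y_W$ with $F(y_W)\in W$.

For a calibrated window, $|F(y_W)-G(x_W)|\le h$. It suffices, then, to find one of length at most $\varepsilon$. Calibrating $W_0$ takes $O(\ln L)$ pulses. Set

$$
q=\lceil L/\ln^6L\rceil,\quad \ell=\lceil\ln^2L\rceil,\quad M=q^\ell,\quad \eta=\frac1{6q},\quad \rho=\frac1{\ln L}.
$$

For large $L$ we have $1/L\le\eta$, $M\ge L$ and $\ln M=O(\ln^3L)$.

Divide a calibrated window $W=[v,v+h]$ into cells $C_i=[v_i,v_i+r]$, where $r=h/M$, $v_i=v+ir$ and $0\le i<M$. A *trial* consists of three steps.

1. Draw $y$ uniformly from $Y=[y_W-Kh,y_W+Kh]\cap[p+r,1]$, and evaluate $F(y-r)$ and $F(y)$. Repeat until $F(y-r)<v_i\le F(y)$ for some $i$.
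2. Put $x_0=x_W$ and $\lambda=\hat s(W)-3\eta$. With $z_j=v_i-G(x_j)$, iterate
$$x_{j+1}=\min\{p,\ x_j+\lambda z_j\}\tag{6}$$
until $z_j<Kr/\eta$ or $j=\ell$.
3. Starting from the last iterate, approximate $g(v_i)$ and $g(v_i+r)$ from above within $r/L$ by bisection.

The pulse amplitude in step 2 is $-x_j$, and $z_j$ is within $r$ of the remnant error. Hence (6) is essentially the recursion of [3] with a calibrated gain.

A *round* performs one trial with probability $1-\rho$ and two independent trials with probability $\rho$. It then replaces $W$ by the cell obtained, choosing the one with smaller $\hat s$ if there are two. The algorithm repeats rounds until $|W|\le\varepsilon$, and finally applies the pulses $-1,y_W,-p,p,-x_W$.

The analysis rests on the quantity

$$\Delta(W)=\frac1M\sum_{i=0}^{M-1}|s(C_i)-s(W)|,$$

which measures how far $g$ is from being affine on $W$.

**Lemma 4.1.** *A trial returns a uniformly distributed calibrated cell. Its expected number of pulses is at most*

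$$\ell+O(\ln L)+O\big(q\,\Delta(W)\ln^3L\big).$$

*Proof.* Step 1 accepts the index $i$ exactly when $y\in[f(v_i),f(v_i)+r)$. Since $f'\ge1$, these intervals are disjoint, and the $i$-th lies in $f(C_i)$. Also $f(W)\subset Y$, because $f'\le K$ and $f(0)\ge2p$. The intervals have equal lengths with sum $h$, while $|Y|\le2Kh$. Hence $i$ is uniform, $F(y)\in C_i$, and the expected number of draws is at most $2K$. Step 3 completes the calibration of $C_i$.

Write $s=s(W)$. We have $\lambda\in[s-4\eta,s-2\eta]\subset(0,K]$. The iterates (6) are nondecreasing, so step 2 takes at most $\ell$ pulses. It ends with $|z_j|\le Kh$. By (5), step 3 always costs $O(\ln M)$ pulses.

Call $i$ *good* if $i\ge M/L$ and

$$\sum_{m=j}^{i-1}|s(C_m)-s|\le\eta\,(i-j)\quad\text{for all }0\le j<i.\tag{7}$$

We count the violations of (7) as in the one-sided Hardy–Littlewood maximal inequality. Take the largest violating $i$ and a corresponding $j$, discard the indices in $(j,i]$, and repeat. The selected summation ranges are disjoint, so at most $M\Delta(W)/\eta$ indices are discarded. The sampled index therefore fails to be good with probability at most $\Delta(W)/\eta+2/L$.

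Let $i$ be good. For $u\in[v,v_i]$, the interval $[u,v_i]$ consists of whole cells and at most one partial cell. Thus (7) gives

$$|g(v_i)-g(u)-s\,(v_i-u)|\le\eta\,(v_i-u)+Kr .$$

Since $i\ge M/L$, we have $x_0\in[g(v),g(v_i)]$. Whenever $x_j$ lies in this interval and $z_j\ge Kr/\eta$, it follows that

$$(s-2\eta)z_j\le g(v_i)-x_j\le(s+2\eta)z_j .$$

Consequently $0\le g(v_i)-x_{j+1}\le6\eta z_j$, and so $0\le z_{j+1}\le z_j/q$.

As $z_0\le h=q^\ell r$, step 2 ends with $0\le z_j<Kr/\eta$. By (5), step 3 then costs only $O(\ln L)$ pulses. The indices that are not good add $O\big((\Delta(W)/\eta+2/L)\ln M\big)$ to the expectation, which proves the bound. $\square$

A large value of $\Delta$ makes a trial expensive. It also lets the occasional second trial reduce $s(W)$, and the total possible reduction is bounded.

**Lemma 4.2.** *Let $W_k$ be the window after $k$ rounds. For $m\le L$,*

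$$\sum_{k<m}\mathbb E\,\Delta(W_k)\le2(K+1)\ln L .$$

*Proof.* Given the current window $W$, a uniform cell $C$ satisfies $\mathbb E\,s(C)=s(W)$. For two independent uniform cells, Jensen's inequality gives

$$
\mathbb E\min\{s(C),s(C')\}=s(W)-\tfrac12\,\mathbb E|s(C)-s(C')|\le s(W)-\tfrac12\Delta(W).
$$

Choosing by $\hat s$ instead of $s$ loses at most $2/L$. Therefore

$$\mathbb E\,s(W_{k+1})\le\mathbb E\,s(W_k)-\tfrac\rho2\,\mathbb E\,\Delta(W_k)+2/L .$$

Sum over $k$ and use $1\le s\le K$. $\square$

**Proposition 4.3.** *For every $(\mu,t)\in\mathcal C_1$, the algorithm terminates almost surely with remnant error at most $\varepsilon$. Its worst-case expected number of pulses is asymptotically optimal, and*

$$R_\varepsilon(\mathcal C_1)=\frac{L}{\ln L}\left(1+O\!\left(\frac{\ln\ln L}{\ln L}\right)\right).$$

*Proof.* Each round divides the window length by $M$. The number of rounds is thus a deterministic number $m\le1+L/(\ell\ln q)$. By Lemmas 4.1 and 4.2, the expected number of pulses is at most

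$$
(1+\rho)\,m\,\big(\ell+O(\ln L)\big)+O(q\ln^4L)\le\frac{L}{\ln q}+O\!\left(\frac{L}{\ln^2L}\right).
$$

Since $\ln q=\ln L-6\ln\ln L+o(1)$, this is the required upper bound. The matching lower bound is Proposition 3.3. $\square$

Since $\mathcal C_2\subset\mathcal C_1$, Proposition 3.4 shows that the algorithm is also within a factor $3/2+o(1)$ of the optimum for almost constant weights.

## V. THE CASE OF A ONE-SIDED SECTOR BOUND

We finally return to the full class $\mathcal C_0$, where randomization saves at most a bounded number of pulses. The upper bound below is Fibonacci search with unequal costs [9]. The lower bound uses a search tree for a single relay, whose Fibonacci growth also appears in [6].

**Proposition 5.1.** *Let $\tau=(1+\sqrt5)/2$. Both $R_\varepsilon(\mathcal C_0)$ and $D_\varepsilon(\mathcal C_0)$ equal $L/\ln\tau+O(1)$.*

*Proof.* The function $H(w)=\mu([0,w]\times[0,1])-t$ is nondecreasing and $\Gamma_2$-Lipschitz, and it has a zero in $[0,1]$. Maintain a bracket $[l,r]$ for a zero, with $S_k\subset\{a<l\}$. Apply the pulse $w=l+\tau^{-2}(r-l)$, which produces the error $H(w)$.

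If $H(w)\le0$, set $l=w$. Otherwise set $r=w$ and apply the pulse $-1$. The bracket shrinks by the factor $\tau^{-1}$ in one pulse or by $\tau^{-2}$ in two. A test made after $k$ pulses therefore has error at most $\Gamma_2\tau^{-k}$ in modulus. This proves the upper bound.

For the lower bound, let $M=\lfloor\Gamma_2/(8\varepsilon)\rfloor$ and choose $i,j$ independently and uniformly from $\{0,\dots,M-1\}$. With $\omega$ as in Proposition 3.6, put

$$\mu(a,b)=4\varepsilon M^2\,\omega(Ma-i)\,\omega(Mb-j),\qquad t=2\varepsilon .$$

This pair belongs to $\mathcal C_0$. The occupied cell behaves like a single relay at its center, with errors $\pm2\varepsilon$, until a *hit* occurs. A hit is a positive pulse with $Mw\in(i,i+1)$ while the relay is off, or a negative pulse with $M|w|\in(j,j+1)$ while it is on.

Fix the seed and $j$, and consider the tree of histories of this relay as $i$ varies. An off-node has at most one off-child and one on-child. An on-node has only one child, because $j$ is fixed. Let $c_n$ be the largest possible number of off-nodes at depths less than $n$ in such a tree with an off-root. Then

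$$c_n\le1+c_{n-1}+c_{n-2},\qquad c_0=c_{-1}=0,$$

so $c_n\le\tau^{n+1}$. Each off-node produces a hit for at most one value of $i$.

Fixing $i$ instead gives the same bound for negative hits. Hence $\mathbb P(N\le n)\le2\tau^{n+1}/M$. Summing $\mathbb P(N>n)$ over $n\le\log_\tau M$ gives $\mathbb EN\ge\log_\tau M-O(1)$, and averaging over the seed completes the proof. $\square$

Together with Proposition 3.6, this also gives $D_\varepsilon(\mathcal C_1)=\Theta(L)$.

## VI. CONCLUSIONS

With exact measurements and the hypotheses of [3], the best worst-case error reduction per pulse is the golden ratio. With a lower sector bound on two blocks and a margin from saturation, a randomized controller needs only $(1+o(1))L/\ln L$ expected pulses. The leading constant is optimal, and no deterministic controller attains this order.

These results are asymptotic and do not cover measurement noise. The parameters in Section IV were chosen for the proof and are useful only at extremely small tolerances. Two constants remain undetermined: the deterministic constant for $\mathcal C_1$, and the randomized constant for almost constant weights, which lies between $2/3$ and $1$.
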